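# A Sharp Lower Bound on the Bias of Rotationally Invariant ℓ1-Norm Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotationally invariant $\ell_1$-norm principal component analysis (L1-PCA) estimates a $K$-dimensional subspace of $\mathbb R^d$ by maximizing $\|QQ^TX\|_1$. A linearly convergent algorithm is known for this problem, but the accuracy of the subspace it defines does not seem to have been analyzed. We show that the estimator is inconsistent even without noise, and we find its smallest possible error. Suppose that the data lie in a uniformly random subspace of dimension $o(d)$. However the samples are chosen there, every solution makes an angle of at least $\theta_K-o(1)$ with that subspace, where $\theta_K=\frac12\arccos(\mathbb E\chi_K/\sqrt K)$. The constant is sharp for every $K$, and we characterize the rank-$K$ data that attain it. The bound persists for large samples with isotropic Gaussian noise and outliers. Up to a factor $1-O(K^{-1/3})$, it also holds at all critical points with nonzero objective value. Finally, for arbitrary nonzero data, every leverage score of every solution exceeds $1/(4d+1)$, and the constant $4$ is optimal.

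## I. Introduction

Principal component analysis (PCA) is the standard tool for finding low-dimensional structure in high-dimensional data. Because a few outliers can move its solution a long way, many authors have replaced its Euclidean norm by the $\ell_1$-norm; see the survey [1]. This paper concerns the formulation

$$\max\{\|QQ^TX\|_1:\ Q\in \mathrm{St}(d,K)\}.\tag{1}$$

Here the columns of $X\in\mathbb R^{d\times n}$ are the samples, $\|\cdot\|_1$ is the entrywise $\ell_1$-norm, and $\mathrm{St}(d,K)$ is the set of $d\times K$ matrices with orthonormal columns. Lerman and Maunu [1, Eq. (27)] proposed Problem (1) because its objective depends only on the range of $Q$. Zheng, Wang, and So [2] named it *rotationally invariant L1-PCA* and developed a linearly convergent method for it, called PALMe. We ask what the problem estimates:

*If the data lie exactly in a low-dimensional subspace, how close to that subspace can a solution of Problem (1) be?*

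For the other common formulations this question is trivial. They include classical PCA, the problem $\max\|Q^TX\|_1$ studied in [3], [4], [5], and the R1-PCA of Ding et al. [6], which is also called rotationally invariant but is a different problem. Each commutes with orthogonal changes of coordinates in $\mathbb R^d$, and each has a solution inside the span of the data when $\operatorname{rank}X\ge K$. Formulations that minimize an entrywise $\ell_1$ reconstruction error do depend on the coordinates, but they return the span of rank-$K$ data exactly. Statistical work has therefore concentrated on the effect of noise and outliers; see, e.g., [1], [7].

The objective of Problem (1) has also appeared in Banach space theory. For $X=I$, the optimal value divided by $d$ is the quasimaximal relative projection constant [8]. That literature concerns extremal values rather than recovery.

### A. Contribution

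Our first contribution is a restriction that holds for all nonzero data: every diagonal entry of an optimal $QQ^T$ exceeds $1/(4d+1)$ (Theorem 1). Consequently, no dataset at all has a solution that approaches a typical subspace (Corollary 1).

Our second and main contribution answers the question above. Let

$$\theta_K=\frac12\arccos\left(\sqrt{\frac2K}\,\frac{\Gamma((K+1)/2)}{\Gamma(K/2)}\right).$$

Thus $\theta_1\approx18.5^\circ$, $\theta_2\approx13.8^\circ$, $\theta_{10}\approx6.4^\circ$, and $\theta_K\sim(8K)^{-1/2}$ radians. Fix $K$, and let $L_d\subset\mathbb R^d$ be a uniformly random subspace with $K\le\dim L_d=o(d)$. Theorem 2 implies that, almost surely,

$$\inf\{\angle(Q,L_d):\ X\ne0,\ \operatorname{range}X\subset L_d,\ Q\text{ solves (1)}\}\longrightarrow\theta_K,\tag{2}$$

where $\angle$ is the largest principal angle. The samples may be arbitrarily numerous, arbitrarily ill-conditioned, and chosen after $L_d$ is drawn. Theorem 3 extends the lower bound to isotropic Gaussian noise and outliers.

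Our third contribution shows that stopping at a critical point does not remove the error. Every critical point with nonzero objective value has an angle bounded away from zero, and the bound is asymptotic to $\theta_K$ for large $K$ (Theorem 4).

The closest earlier work is [2]. It proves convergence to critical points and evaluates their quality numerically, whereas we prove where such points can lie. We know of no previous recovery guarantee or error lower bound for Problem (1).

### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, $e_i$ for the standard basis vectors, and $P_L$ for the orthogonal projector onto $L$. The set $\operatorname{sgn}(A)$ consists of the $\pm1$ matrices $S$ with $\langle S,A\rangle=\|A\|_1$. Put

$$\|X\|_\diamond=\max_{\|w\|=1}\|X^Tw\|_1=\max_{s\in\{\pm1\}^n}\|Xs\|.$$

For $Y,Z\in\mathbb R^{d\times K}$ with columns $y_k,z_k$, we have

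$$\|YZ^TX\|_1\le\sum_k\|y_k\|_1\|X^Tz_k\|_1\le\sqrt d\,\|Y\|_F\|Z\|_F\|X\|_\diamond.\tag{3}$$

Given $Q\in\mathrm{St}(d,K)$, let $\Pi=QQ^T$. Its diagonal entries are the *leverage scores*. Define $\angle(Q,L)=\arccos\sigma_{\min}(P_LQ)$.

Suppose that $\operatorname{range}X\subset L$. An *adapted basis* is a matrix $V\in\mathrm{St}(d,K)$ with $\operatorname{range}(P_LQ)\subset\operatorname{range}V\subset L$. One exists whenever $\dim L\ge K$, and it satisfies

$$\Pi X=\Pi VV^TX.\tag{4}$$

The eigenvalues of $V^T\Pi V$ are then the squared cosines of the principal angles between $\operatorname{range}Q$ and $L$.

**Definition 1 (Critical point).** A point $Q\in\mathrm{St}(d,K)$ is *critical* if $(I-\Pi)(SX^T+XS^T)Q=0$ for some $S\in\operatorname{sgn}(\Pi X)$.

This is [2, Definition 2] with the same sign matrix in both terms, which is the form obtained in the proof of [2, Theorem 1].

In all limits, $K$ is fixed and $d\to\infty$. We often omit the index $d$. The *row law* of a matrix $Y$ with $d$ rows is the empirical distribution of the rows of $\sqrt d\,Y$. Convergence of laws is weak convergence.

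**Definition 2 (Asymptotically Gaussian subspaces).** Subspaces $L_d\subset\mathbb R^d$ with $K\le\dim L_d=o(d)$ are *asymptotically Gaussian* if, for every choice of unit vectors $w_d\in L_d$, the row law of $w_d$ tends to $\mathcal N(0,1)$.

By the Cramér–Wold theorem, the row law of $W_d$ then tends to $\mathcal N(0,\Sigma)$ whenever $W_d$ has a fixed number of columns, all in $L_d$, and $W_d^TW_d\to\Sigma$. The following fact is familiar from projection pursuit [9]. We recall its proof in Appendix A.

**Fact 1.** Uniformly random subspaces with $K\le\dim L_d=o(d)$ are almost surely asymptotically Gaussian.

Throughout, $v\sim\mathcal N(0,I_K)$, and

$$t=\|v\|,\quad u=v/t,\quad R=\sqrt K,\quad\mu=\mathbb Et,\quad\gamma=\mu/R=\cos2\theta_K,\quad\beta=\sin2\theta_K.$$

The variables $t$ and $u$ are independent, $\mathbb Euu^T=I/K$, and

$$\mathbb Et^2=K,\quad\operatorname{Var}t=K\beta^2,\quad\operatorname{Cov}(t^2,t)=\mu,\quad\operatorname{Var}t^2=2K.\tag{5}$$

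Since $K^2<\mathbb Et\,\mathbb Et^3=(K+1)\mu^2$, we have $\gamma^2>K/(K+1)$. In particular, $\sin\theta_K<1/2$.

### C. Organization

Section II proves the leverage bound. Section III introduces a limiting problem and uses it to analyze optimal solutions and critical points. Section IV concludes. The lemmas are proved in the appendix.

## II. Leverage Scores of Optimal Solutions

A single sample already shows the source of the bias. Since $2\Pi-I$ is orthogonal, $\Pi a$ is the midpoint of $a$ and another vector of the same length. The $\ell_1$-norm is largest when that other vector is flat. We record this elementary observation.

**Lemma 1.** Let $K<d$ and $\|a\|=1$. Then $\max_Q\|\Pi a\|_1=(\|a\|_1+\sqrt d)/2$. The maximum is attained exactly when $2\Pi a=a+s/\sqrt d$ for some $s\in\operatorname{sgn}(a)$. Consequently, the optimal value of Problem (1) is at least $\sqrt d\,\|X\|_\diamond/2$.

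Some of this flatness survives for all data.

**Theorem 1.** If $X\ne0$ and $Q$ solves Problem (1), then $\Pi_{ii}>1/(4d+1)$ for every $i$. For every $K<d$, there are data for which every solution has $\Pi_{dd}<1/(4d-2)$.

*Proof.* The optimal value $\mathrm{OPT}$ is positive. We may assume that $e_i\notin\operatorname{range}Q$.

If $K=1$, let $a=Xs$ with $s\in\operatorname{sgn}(X^TQ)$. Then $\|\Pi'a\|_1\le\|\Pi'X\|_1$ for every projector $\Pi'$, with equality at $\Pi$. Hence $\Pi$ is optimal for the single sample $a$. After normalizing $a$, Lemma 1 gives $\Pi_{ii}\ge(\Pi a)_i^2\ge1/(4d)$.

Now let $K\ge2$. Let $[U,e_i]$ be an orthonormal basis of $\operatorname{range}Q+\mathbb Re_i$. Fix $S\in\operatorname{sgn}(\Pi X)$, call its $i$-th row $s^*$, and let $S(s)$ be $S$ with this row replaced by $s\in\{\pm1\}^n$. In the chosen basis, the compression of the symmetric part of $XS(s)^T$ is

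$$A(s)=\begin{pmatrix}\Lambda_0&b(s)\\ b(s)^T&\alpha(s)\end{pmatrix},\qquad b(s)=b_0+\tfrac12U^TXs,\quad\alpha(s)=e_i^TXs,$$

where $\Lambda_0$ and $b_0$ do not depend on $s$.

Within this $(K+1)$-dimensional space, the hyperplane with unit normal $m$ has objective value at least $\operatorname{tr}A(s)-m^TA(s)m$. Set $\kappa=\mathrm{OPT}-\operatorname{tr}\Lambda_0$ and $\Lambda=\Lambda_0+\kappa I$. Optimality gives

$$T(s):=\begin{pmatrix}\Lambda-\alpha(s)I&b(s)\\ b(s)^T&\kappa\end{pmatrix}\succeq0\quad\text{for all }s.$$

Moreover, the unit normal $(z,z_0)$ of $\operatorname{range}Q$ lies in the kernel of $T(s^*)$.

Rotate $U$ so that $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_K$, and put $\tau=\lambda_1+\lambda_2$. From $T(-s^*)\succeq0$ we get $-\alpha(s^*)\le\lambda_2$. Since $\Pi_{ii}=1-z_0^2=\|z\|^2$, the kernel equations yield

$$\kappa(1-\Pi_{ii})=z^T(\Lambda-\alpha(s^*)I)z\le\tau\Pi_{ii}.$$

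It remains to show that $\kappa>0$ and $\tau<4d\kappa$.

Average $T(s)$ with the conjugate of $T(-s)$ by $\operatorname{diag}(I,-1)$. This cancels $\alpha(s)$ and $b_0$. Positive semidefiniteness of the average, for every $s$, gives

$$\|X^TUy\|_1^2\le4\kappa\,y^T\Lambda y\quad\text{for all }y\in\mathbb R^K.$$

If $\kappa=0$, then $X^TU=0$, so $\Lambda_0=0$ and $\mathrm{OPT}=0$. Thus $\kappa>0$. Let $U_2$ consist of the first two columns of $U$. Applying the last inequality to each row of $U_2U_2^TX$, we obtain

$$\tau-2\kappa=\langle S,U_2U_2^TX\rangle\le\sum_{j\ne i}2\sqrt{\kappa(\lambda_1U_{j1}^2+\lambda_2U_{j2}^2)}\le2\sqrt{(d-1)\kappa\tau}.$$

If $\tau\ge4d\kappa$, then $(\tau-2\kappa)^2>4(d-1)\kappa\tau$, a contradiction. This proves the first assertion.

For the second, let every sample be $\pm a$, where $a=(1,\dots,1,0)^T/\sqrt{d-1}$. By Lemma 1, an optimal subspace contains $a+a'$ and is orthogonal to $a-a'$, where $a'=(1,\dots,1,\pm1)^T/\sqrt d$. Since $e_d\in\operatorname{span}\{a,a'\}$,

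$$\Pi_{dd}=\frac{1/d}{\|a+a'\|^2}=\frac1{2d+2\sqrt{d(d-1)}}<\frac1{4d-2}.\qquad\blacksquare$$

Thus even a feature that vanishes in every sample receives leverage of order $1/d$.

**Corollary 1.** Let $L_d$ be asymptotically Gaussian of dimension $K$. For arbitrary nonzero data $X_d$ and optimal solutions $Q_d$,

$$\liminf K\sin^2\angle(Q_d,L_d)\ge\mathbb E(1/2-t)_+^2>0.$$

*Proof.* Let $V$ be an orthonormal basis of $L$. By Theorem 1, row $i$ of $(I-VV^T)Q$ has norm at least $(4d+1)^{-1/2}-\|V^Te_i\|$. Sum the squares of the positive parts and use $\|(I-VV^T)Q\|_F^2\le K\sin^2\angle(Q,L)$. ∎

Corollary 1 covers every noise model and sample size, but its constant is small. We next determine the exact constant for low-rank data.

## III. Bias Analysis

Our approach replaces the rows of $\sqrt d\,V$ and $\sqrt d\,\Pi V$ by a pair of random vectors $(v,p)$. The data then enter only through a seminorm on $\mathbb R^K$, so it suffices to prove one inequality for all seminorms. Throughout this section, $L_d$ is asymptotically Gaussian.

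### A. The Limiting Problem

A *pair* $(v,p)$ consists of a standard Gaussian vector $v$ and a square-integrable vector $p$ in $\mathbb R^K$, with any joint law. We call it *admissible* if $\mathbb Evp^T=\mathbb Epp^T$. This condition reflects the identity $\Pi^2=\Pi$.

In the next two lemmas, $V_d\in\mathrm{St}(d,K)$ has its columns in $L_d$.

**Lemma 2.** For any $Q_d\in\mathrm{St}(d,K)$, there is a subsequence along which $V_d^T\Pi_dV_d$ tends to a matrix $M$ and the row law of $[V_d,\Pi_dV_d]$ tends to the law of a pair $(v,p)$ satisfying

$$\mathbb Evp^T=M=M^T,\qquad\mathbb Epp^T\preceq M.\tag{6}$$

Let $p_i$ be the rows of $\sqrt d\,\Pi_dV_d$. If seminorms $N_d$ tend to $N$ uniformly on the unit ball, then $d^{-1}\sum_iN_d(p_i)\to\mathbb EN(p)$.

Conversely, every admissible pair can be approximated by feasible points of Problem (1).

**Lemma 3.** Let $(v,p')$ be admissible, and let $A=(\mathbb Ep'p'^T)^{1/2}$. There exist a random vector $q$ with $p'=Aq$ and matrices $\tilde Q_d\in\mathrm{St}(d,K)$ such that the row law of $\tilde Q_d$ tends to the law of $q$ and $\|P_{L_d}\tilde Q_d-V_dA\|_F\to0$.

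### B. An Extremal Property of the Euclidean Norm

Consider

$$p^\star=\tfrac12(v+Ru),$$

the midpoint of $v$ and its rescaling to the constant length $R$. By (5), the pair $(v,p^\star)$ is admissible, with second moment matrix $\frac{1+\gamma}2I=\cos^2\theta_K\,I$. We will see that it is optimal for the Euclidean norm. The following lemma, which is the core of the paper, says that no other seminorm gives an angle this small.

**Lemma 4.** Let $N\ne0$ be a seminorm on $\mathbb R^K$, and let $(v,p)$ satisfy (6) with $M\succeq\cos^2\theta_K\,I$. Suppose that $\mathbb EN(p')\le\mathbb EN(p)$ for every admissible pair $(v,p')$ with $\mathbb Ep'p'^T\preceq M$. Then $M=\cos^2\theta_K\,I$, and $N$ is a multiple of the Euclidean norm.

We have no closed form for the optimal pair of a general seminorm. The proof, in Appendix D, instead uses Lagrange multipliers to express a quadratic form in $p$ as a convex function of $v$. Homogeneity and Gaussian integration by parts determine two radial moments of this function. Together with convexity, these moments force $p=p^\star$.

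### C. The Sharp Angle for Optimal Solutions

**Theorem 2.** Let $X_d\ne0$ have any number of columns, all in $L_d$, and let $Q_d$ solve Problem (1). Then the following hold.

(i) $\liminf\angle(Q_d,L_d)\ge\theta_K$.

(ii) If $\dim L_d=K$, then $\angle(Q_d,L_d)\to\theta_K$ if and only if

$$\min_{w\in L_d,\ \|w\|=1}\|X_d^Tw\|_1\big/\|X_d\|_\diamond\to1.\tag{7}$$

In that case all $K$ principal angles tend to $\theta_K$.

*Proof.* Scale the data so that $\|X\|_\diamond=1$. Take adapted bases $V$, and define the 1-Lipschitz seminorms $N_d(y)=\|X^TVy\|_1$. Every subsequence has a further subsequence along which $N_d\to N$ uniformly on the unit ball and Lemma 2 applies. By (4) and Lemma 1,

$$d^{-1/2}\|\Pi X\|_1=d^{-1}\sum_iN_d(p_i)\to\mathbb EN(p)\ge\tfrac12.$$

In particular, $N\ne0$.

Given an admissible pair $(v,p')$, take $\tilde Q$ from Lemma 3. Since $\tilde Q^TX=(P_L\tilde Q)^TX$, inequality (3) gives

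$$d^{-1/2}\|\tilde Q\tilde Q^TX\|_1=d^{-1/2}\|\tilde QAV^TX\|_1+o(1)\to\mathbb EN(Aq)=\mathbb EN(p').$$

The convergence holds because the row laws have bounded second moments. By optimality of $Q$,

$$\mathbb EN(p')\le\mathbb EN(p)\quad\text{for every admissible }(v,p').\tag{8}$$

Suppose that the angles tend to some $\theta\le\theta_K$ along the subsequence. Then $M\succeq\cos^2\theta_K\,I$. Lemma 4 shows that $\theta=\theta_K$ and that $N$ is a multiple of the Euclidean norm. This proves (i). It also proves the necessity of (7), because $N_d$ has maximum $1$ on the unit sphere when $\dim L=K$.

Conversely, (7) gives $N=\|\cdot\|$. Put $z=2p-v$. By (6), $\mathbb Ezz^T\preceq I$. Applying (8) to $p^\star$ yields

$$\mu+R\le2\,\mathbb E\|p\|\le\mathbb E\|v\|+\mathbb E\|z\|\le\mu+R.$$

Equality throughout forces $z=Ru$ almost surely. Hence $p=p^\star$ and $M=\cos^2\theta_K\,I$ along every such subsequence. ∎

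Condition (7) holds when the samples become equidistributed on the unit sphere of a $K$-dimensional subspace. Choosing this subspace inside $L_d$ and using Fact 1 proves (2).

The theorem also measures how far Problem (1) is from commuting with changes of coordinates. Take any nonzero $X$ of rank $o(d)$, such as any dataset with $n=o(d)$, and any $K$-dimensional target subspace. Rotate both by the same uniformly random orthogonal matrix, and apply (i) to the span of the data and the target. Every solution then misses the rotated target by at least $\theta_K-o(1)$.

We now turn to many noisy samples. Let $\dim L_d=K$, let $V$ be an orthonormal basis of $L_d$, and let

$$x_j=Vc_j+\sigma_j\xi_j,\qquad\Big(d\sum_j\sigma_j^2\Big)^{1/2}=o\Big(\sum_j(\|c_j\|+\sigma_j)\Big).\tag{9}$$

Here the $\xi_j\sim\mathcal N(0,I_d)$ are independent. The vectors $c_j$ and the scales $\sigma_j\ge0$ are deterministic, may depend on $d$, and are not all zero. Samples with $c_j=0$ are isotropic outliers, as in the haystack model of [7]. For a common noise level, the condition in (9) holds whenever $n/d\to\infty$.

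**Lemma 5.** In model (9), normalize $\sum_j(\|c_j\|+\sigma_j)=1$, and let $\Phi(Q)=d^{-1/2}\|QQ^TX\|_1$. Then $\sup_Q|\Phi(Q)-\mathbb E\Phi(Q)|\to0$ almost surely.

**Theorem 3.** In model (9), almost surely every sequence of optimal solutions satisfies $\liminf\angle(Q_d,L_d)\ge\theta_K$.

*Proof.* Use the normalization of Lemma 5 and work on its almost sure event. With $\zeta\sim\mathcal N(0,1)$, define

$$\tilde N_d(y,s)=\sum_j\mathbb E|c_j^Ty+\sigma_js\zeta|.$$

These are 1-Lipschitz seminorms on $\mathbb R^{K+1}$. They are even in $y$ and in $s$ separately, and hence nondecreasing in $s\ge0$. If $q_i$ are the rows of $\sqrt d\,Q$, then

$$\mathbb E\Phi(Q)=d^{-1}\sum_i\tilde N_d(V^TQq_i,\|q_i\|).$$

Suppose that the angles tend to $\theta<\theta_K$ along a subsequence. Refine it so that $\tilde N_d\to\tilde N$ and Lemma 2 applies. Then $M\succ\cos^2\theta_K\,I$. We have $p_i=V^TQq_i$ and $\|q_i\|^2=p_i^T(V^T\Pi V)^{-1}p_i$. Therefore $\Phi(Q_d)\to\mathbb EN(p)$ for the seminorm

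$$N(y)=\tilde N(y,\|M^{-1/2}y\|).$$

Since $\mathbb E\tilde N_d(v,1)\ge\pi^{-1/2}$, we have $\tilde N\ne0$. Evenness gives $\tilde N(y,s)\ge\max\{\tilde N(y,0),\tilde N(0,s)\}$, so $N\ne0$ as well.

Let $(v,p')$ be admissible with $A^2=\mathbb Ep'p'^T\preceq M$, and apply Lemma 3. Because $\|M^{-1/2}A\|\le1$,

$$\Phi(\tilde Q_d)\to\mathbb E\tilde N(Aq,\|q\|)\ge\mathbb EN(p').$$

Optimality gives $\mathbb EN(p')\le\mathbb EN(p)$. Lemma 4 now yields $M=\cos^2\theta_K\,I$, a contradiction. ∎

### D. Properties of Critical Points

At a critical point we cannot compare with other feasible points. We use instead the fact that a subgradient of a seminorm is bounded by that seminorm everywhere.

A *weight* is a square-integrable function $\omega=\omega(t)\ge0$ with $\mathbb E\omega=1$ and $\operatorname{Cov}(\omega,t)\ge0$. Let $\nu$ denote its standard deviation.

**Lemma 6.** Let $\operatorname{range}X_d\subset L_d$, and let $Q_d$ be critical points with $Q_d^TX_d\ne0$. Suppose that $\angle(Q_d,L_d)\to\theta\le\theta_K$ along a subsequence, and put $\sigma=\sin\theta$. Then every weight satisfies

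$$\frac{\operatorname{Cov}(\omega,t)}R(\gamma-5\sigma)\le2\nu\sigma+(\beta+\sigma)(\beta+2\sigma).\tag{10}$$

**Theorem 4.** There are constants $\vartheta_K>0$, with $\vartheta_K=(1-O(K^{-1/3}))\theta_K$ as $K\to\infty$, that have the following property. If $\operatorname{range}X_d\subset L_d$ and $Q_d$ are critical points with $Q_d^TX_d\ne0$, then $\liminf\angle(Q_d,L_d)\ge\vartheta_K$.

*Proof.* The angles $\theta\in[0,\theta_K]$ for which (10) holds for all weights form a closed set. Let $\vartheta_K$ be its minimum, or $\theta_K$ if it is empty. Lemma 6 gives the asserted property.

For $\omega=t^2/K$ and $\sigma=0$, inequality (10) reads $\gamma^2/K\le1-\gamma^2$. This is false, since $\gamma^2>K/(K+1)$. Thus $\vartheta_K>0$.

As $K\to\infty$, Stirling's formula gives $K\beta^2\to1/2$. By Gaussian concentration, $\zeta=(t-\mu)/(R\beta)$ therefore has a bounded fourth moment. Take

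$$\omega=\frac{(1+\epsilon\zeta)^2}{1+\epsilon^2},\qquad\epsilon=K^{-1/6}.$$

Then $\omega-1=\frac{2\epsilon}{1+\epsilon^2}\big(\zeta+\frac\epsilon2(\zeta^2-1)\big)$. Hence $\nu\sim2\epsilon$, and the correlation between $\omega$ and $t$ is $1-O(\epsilon^2)$. Dividing (10) by $\nu$ and using $\sigma\le\beta$ gives

$$2\sigma\ge\beta\big[(1-O(\epsilon^2))(\gamma-5\beta)-6\beta/\nu\big]=(1-O(K^{-1/3}))\sin2\theta_K.\qquad\blacksquare$$

For such data, Theorem 4 applies to every limit of PALMe that has nonzero objective value and is certified as critical by [2, Theorem 1].

## IV. Conclusions

We have shown that rotationally invariant L1-PCA does not recover a typical subspace, even from clean data. The smallest attainable angle is $\theta_K$, and rank-$K$ data attain it exactly when they are isotropic in the sense of (7). The error comes from the objective's preference for flat vectors, so better optimization cannot remove it.

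Two questions remain. We have not determined whether Theorem 4 holds with $\vartheta_K=\theta_K$ for every $K$. Also, our angle bounds keep $K$ fixed and give no rate in $d$, so the case in which $K$ grows with $d$ is open.

## Appendix

### A. Proofs of Fact 1 and Lemma 1

Let $\phi$ be bounded and 1-Lipschitz. The map $w\mapsto d^{-1}\sum_i\phi(\sqrt d\,w_i)$ is 1-Lipschitz on the unit sphere, and its mean tends to the Gaussian mean of $\phi$. By concentration on the sphere, a deviation of size $\epsilon$ has probability at most $2e^{-cd\epsilon^2}$.

Realize $L_d$ as a random rotation of a fixed subspace. The unit sphere of that subspace has an $\epsilon$-net of size $e^{o(d)}$. A union bound and the Borel–Cantelli lemma give almost sure convergence, uniformly over unit vectors in $L_d$. A countable convergence-determining family of functions $\phi$ completes the proof of Fact 1. ∎

For Lemma 1, write $2\Pi a=a+z$, where $\|z\|=1$. Then $\|a+z\|_1\le\|a\|_1+\sqrt d$, with equality exactly when $\sqrt d\,z\in\operatorname{sgn}(a)$. Every such $z$ occurs. Indeed, $a+z\perp a-z$, so some $K$-dimensional subspace contains $a+z$ and is orthogonal to $a-z$. The last assertion follows from $\|\Pi X\|_1\ge\|\Pi Xs\|_1$ for $s\in\{\pm1\}^n$. ∎

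### B. Proof of Lemma 2

Let $v_i$ be the rows of $\sqrt d\,V$. Then

$$d^{-1}\sum_iv_iv_i^T=I,\qquad d^{-1}\sum_iv_ip_i^T=d^{-1}\sum_ip_ip_i^T=V^T\Pi V\preceq I.$$

Hence the row laws are tight, and along a convergent subsequence the averages of continuous functions of linear growth converge. This gives the assertion about seminorms. Fatou's lemma gives $\mathbb Epp^T\preceq M$.

The first marginals converge to $\mathcal N(0,I_K)$ together with their second moments, so $\|v_i\|^2$ is uniformly integrable under the row laws. By Cauchy–Schwarz, so is $\|v_i\|\|p_i\|$. Therefore $\mathbb Evp^T=M$. ∎

### C. Proof of Lemma 3

Let $A^+$ be the pseudoinverse of $A$. Put $q=A^+p'+(I-A^+A)\xi$, where $\xi$ is an independent standard Gaussian vector. Then

$$Aq=p',\qquad\mathbb Eqq^T=I,\qquad\mathbb Evq^T=A.$$

We may represent $q=\phi(v,\zeta)$, with $\phi$ measurable and $\zeta$ an independent uniform variable on $[0,1]$. Choose a bounded continuous $\phi_\epsilon$ such that $q_\epsilon=\phi_\epsilon(v,\zeta)$ is within $\epsilon$ of $q$ in $L^2$. Let $Y$ have rows $\phi_\epsilon(v_i,\zeta_i)/\sqrt d$, where the $\zeta_i$ are independent copies of $\zeta$.

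By Chebyshev's inequality and the convergence of the row law of $V$, the row law of $Y$ tends in probability to the law of $q_\epsilon$, and $Y^TY\to\mathbb Eq_\epsilon q_\epsilon^T$. Independence of the rows gives

$$\mathbb E\|P_L(Y-\mathbb EY)\|_F^2\le\sup\|\phi_\epsilon\|^2\,\frac{\dim L}d\to0.$$

The rows of $\sqrt d\,\mathbb EY$ are a fixed bounded continuous function of the $v_i$. Hence $V^T\mathbb EY\to\mathbb Evq_\epsilon^T$. For any unit vectors $w_d\in L_d$ orthogonal to $V_d$, the row law of $[V_d,w_d]$ tends to $\mathcal N(0,I_{K+1})$, and so $w_d^T\mathbb EY\to0$. Together these facts give $\|P_LY-V\,\mathbb Evq_\epsilon^T\|_F\to0$ in probability.

Letting $\epsilon\to0$ slowly and selecting realizations, we obtain deterministic matrices $Y_d$ whose row laws tend to the law of $q$, with $Y^TY\to I$ and $\|P_LY-VA\|_F\to0$. Take $\tilde Q=Y(Y^TY)^{-1/2}$. ∎

### D. Proof of Lemma 4

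Add to $p$ an independent centered Gaussian vector with covariance $M-\mathbb Epp^T$. This preserves $\mathbb Evp^T$ and, by Jensen's inequality, does not decrease $\mathbb EN(p)$. We may therefore assume that $(v,p)$ is admissible.

**Step 1: Multipliers.** Let $\mathcal C$ be the set of triples $(D,\Sigma,s)$, with $\Sigma$ symmetric, for which some pair $(v,p')$ satisfies

$$D=\mathbb E(p'-v)p'^T,\qquad\Sigma\succeq\mathbb Ep'p'^T-M,\qquad s\le\mathbb EN(p').$$

Mixing joint laws shows that $\mathcal C$ is convex.

The projection of $\mathcal C$ onto the coordinates $(D,\Sigma)$ contains a neighborhood of zero. To see this, write a small matrix $D$ as $D_0+Z$, with $D_0$ symmetric and $Z$ skew-symmetric. Let $p'=(\frac12I+Z)v+\xi$, where $\xi\sim\mathcal N(0,\frac14I+D_0+Z^2)$ is independent of $v$. Then

$$\mathbb E(p'-v)p'^T=D,\qquad\mathbb Ep'p'^T=\tfrac12I+D_0,$$

and the claim follows from $M\succ\frac12I$.

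By hypothesis, $(0,0,\mathbb EN(p))$ is a boundary point of $\mathcal C$. A supporting hyperplane gives

$$\lambda(s-\mathbb EN(p))\le\operatorname{tr}(BD)+\operatorname{tr}(J\Sigma)\quad\text{on }\mathcal C,$$

where necessarily $\lambda\ge0$ and $J\succeq0$. The neighborhood property excludes $\lambda=0$, so we take $\lambda=1$. Put

$$H=\tfrac12(B+B^T)+J,\qquad\Psi(x,y)=N(y)+y^TBx-y^THy.$$

Then $\mathbb E\Psi(v,p')\le\mathbb E\Psi(v,p)$ for every pair $(v,p')$.

For a rational vector $y$, replace $p$ by $y$ on the event $\{\Psi(v,y)>\Psi(v,p)\}$. The last inequality shows that this event is null. Hence $p$ maximizes $\Psi(v,\cdot)$ almost surely.

Since $\Psi(v,\cdot)$ is bounded above and $N\ne0$, we have $H\succeq0$ and $H\ne0$. Rescale $N$, $B$, and $J$ together so that $\operatorname{tr}H=K$. Set

$$\eta=\frac{\operatorname{tr}J}K\ge0,\qquad\delta=2\operatorname{tr}(HM)-K(1+\gamma)\ge0.$$

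**Step 2: A convex function with two known moments.** Let $f(x)=\sup_y\Psi(x,y)$. This function is convex and finite almost everywhere, and hence finite everywhere. Differentiating $s\mapsto\Psi(v,sp)$ at $s=1$ gives

$$N(p)+p^TBv=2p^THp.\tag{11}$$

Thus $f(v)=p^THp$ almost surely. Also, $B^Tp$ is a subgradient of $f$ at $v$, so $\nabla f(v)=B^Tp$ almost surely.

Next,

$$\Psi(x,\tfrac x2+z)-\tfrac14x^T(H-2J)x=N(\tfrac x2+z)+z^T(B-H)x-z^THz$$

is convex in $x$. Taking the supremum over $z$ shows that $f(x)-\frac14x^T(H-2J)x$ is convex. Consequently, for

$$F(s)=4\,\mathbb Ef(su),\qquad s\ge0,$$

the function $F(s)-(1-2\eta)s^2$ is convex.

The function $f$ is locally Lipschitz and $\nabla f(v)\in L^2$, so $f(v)\in L^2$ by the Gaussian Poincaré inequality. Gaussian integration by parts gives $\mathbb E(t^2-K)f(v)=\mathbb Ev^T\nabla f(v)=\operatorname{tr}(BM)$. Since $M$ is symmetric, we obtain

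$$\mathbb EF(t)=4\operatorname{tr}(HM),\qquad\mathbb E(t^2-K)F(t)=4\operatorname{tr}(HM)-4\operatorname{tr}(JM).\tag{12}$$

**Step 3: Comparison with a quadratic.** Let $b=4\operatorname{tr}(J(I-M))/\mu$, and define

$$r(s)=2\eta(s^2-K)-b(s-\mu),\qquad G(s)=(s+R)^2+\frac{2\delta}\mu s-r(s).$$

We have $4\operatorname{tr}(HM)=2K(1+\gamma)+2\delta$. Using (5), one checks that $G$ also satisfies both identities in (12). Its leading coefficient is $1-2\eta$. Therefore $h=F-G$ is convex, and $\mathbb Eh(t)=\mathbb Et^2h(t)=0$.

Let $\psi(s)=s/(s+R)$. We claim that $\mathbb E\psi(t)h(t)\le0$. The proof is a sign-change argument of the kind in [10].

If $h$ is not identically zero, then $\{s>0:h(s)<0\}$ is a nonempty interval $(s_1,s_2)$. The endpoint $s_2$ is finite, since otherwise $\mathbb E(t^2-s_1^2)h(t)<0$. Let $\ell$ be the affine function of $s^2$ that agrees with $\psi$ at $s_1$ and $s_2$. Because $\psi$ is concave as a function of $s^2$, the difference $\psi-\ell$ is nonnegative on $[s_1,s_2]$ and nonpositive elsewhere. Hence $\mathbb E\psi h=\mathbb E(\psi-\ell)h\le0$, as claimed.

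Moreover, $M\succeq\frac12I$ gives $b\le2\eta K/\mu$. Since $\psi$ is increasing, $\mathbb E\psi(t)(t-\mu)\ge0$. Therefore

$$\mathbb E\psi(t)r(t)\ge2\eta\,\mathbb E\big[\psi(t)\,t(t-K/\mu)\big]\ge0.$$

For the last inequality, note that $\mathbb Et(t-K/\mu)=0$, so $\psi(t)$ may be replaced by $\psi(t)-\psi(K/\mu)$. The integrand is then nonnegative.

Combining these estimates with $\mathbb E\psi(t)(t+R)^2=K(1+\gamma)$ and $\mathbb Et\psi(t)\le\mu$ gives

$$\mathbb E\psi(t)F(t)\le K(1+\gamma)+2\delta.\tag{13}$$

**Step 4: Identification of the pair.** Let $z=2p-(t+R)u$. Expanding the quadratic form and using (13), we find

$$\mathbb E\big[\psi(t)z^THz\big]=\mathbb E\psi(t)F(t)-4\operatorname{tr}(HM)+K(1+\gamma)\le0.$$

Since $H\succeq0$, it follows that $Hz=0$ almost surely. Hence $4f(v)=(t+R)^2u^THu$. By continuity,

$$4f(sy)=(s+R)^2y^THy\quad\text{for all }s>0\text{ and }\|y\|=1.$$

Letting $s\to0$ shows that $y^THy$ is constant on the unit sphere. Thus $H=I$, and therefore $p=p^\star$ and $M=\cos^2\theta_K\,I$.

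Finally, $B^Tp=\nabla f(v)=p$. Equation (11) becomes $N(p)=2\|p\|^2-p^Tv=R\|p\|$. The direction of $p$ is uniform, so $N=R\|\cdot\|$. ∎

### E. Proof of Lemma 5

Fix $Q$ and a unit vector $w$. Both $\Phi(Q)$ and $\|X^Tw\|_1$ are Lipschitz functions of $(\xi_j)$ with constant $(\sum_j\sigma_j^2)^{1/2}=o(d^{-1/2})$. By Gaussian concentration, any fixed deviation from the mean has probability at most $e^{-Cd}$, for every $C$ and all large $d$. Hence the deviations tend to zero almost surely, uniformly over any deterministic sets of size $e^{O(d)}$.

Since $\mathbb E\|X^Tw\|_1\le1$, a $1/2$-net of the sphere gives $\|X\|_\diamond\le3$ for all large $d$. By (3), $\Phi$ is then $6\sqrt K$-Lipschitz in the Frobenius norm. Taking expectations in the first inequality of (3) shows that $\mathbb E\Phi$ is $2\sqrt K$-Lipschitz. For each $\epsilon>0$, the set $\mathrm{St}(d,K)$ has an $\epsilon$-net of size $e^{O(d)}$, and the lemma follows. ∎

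### F. Proof of Lemma 6

**Step 1: The limiting stationarity equation.** Let $V$ be an adapted basis, and put

$$C=V^TX,\qquad Y=\Pi V,\qquad M_d=Y^TY.$$

For large $d$ we have $M_d\succeq\frac34I$. By (4), $C\ne0$. Scale $X$ so that the columns of $C$ satisfy $\sum_j\|c_j\|=1$. With $S$ as in Definition 1, set

$$G=SC^T,\qquad B_d=\frac{M_d^{-1}Y^TG}{\sqrt d},\qquad W=\frac{(X-VC)S^TYM_d^{-1}}{\sqrt d}.$$

Multiply the equation in Definition 1 on the right by $Q^TVM_d^{-1}$. Using $X^TY=C^TM_d$, $\Pi=YM_d^{-1}Y^T$, and $\Pi W=0$, we get

$$G/\sqrt d=YB_d-(V-Y)B_d^T-W.$$

The rows $g_i$ of $G$ have norm at most one, so $B_d$ is bounded. The columns of $W$ lie in $L$ and are orthogonal to $V$ and $Y$, so $\|W\|_F\le1$. Moreover, $g_i$ is a subgradient of $N_d(y)=\|C^Ty\|_1$ at $p_i$.

Pass to a subsequence along which Lemma 2 applies and $B_d$, $N_d$, and $W^TW$ converge. We may also assume that the row law of $[V,Y,W,G/\sqrt d]$ tends to the law of a vector $(v,p,w,g)$. Then $w$ is Gaussian and independent of $v$. Writing $z=v-p$, we have almost surely

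$$g=B^Tv-(B+B^T)z-w,\qquad g^Tp=N(p),\qquad g^Ty\le N(y)\ \text{ for all }y.\tag{14}$$

For a random vector $a$, define $[a]=\|\mathbb Eaa^T\|^{1/2}$. This is a norm. It does not increase when we take a conditional expectation or subtract one. The singular value decomposition of $B$ gives

$$|\mathbb Ea^TBa'|\le\|B\|_*[a][a'].$$

By (6), $[p]\le1$ and $\mathbb Ezz^T\preceq I-M$, so $[z]\le\sigma$. Also, $[u]=1/R$ and $[(t-\mu)u]=\beta$.

**Step 2: The trace of $B$.** Let $c=\sqrt{2/\pi}$. For every orthogonal matrix $O$, the normalization of $C$ gives $\mathbb EN(Ov)=c$ and $\mathbb EN(Oz)\le\sigma$. Since $MB=\mathbb Epg^T$, (14) yields

$$\operatorname{tr}(MB)=\mathbb EN(p)\ge c-\sigma>0,\qquad\|MB\|_*=\max_O\mathbb Eg^TOp\le c+\sigma.$$

Thus $B\ne0$. Using $(1-\sigma^2)I\preceq M\preceq I$ and $\sigma\le1/2$, we obtain

$$\operatorname{tr}B\ge\Big(\frac{c-\sigma}{c+\sigma}(1-\sigma^2)-\sigma^2\Big)\|B\|_*\ge(1-4\sigma)\|B\|_*.\tag{15}$$

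**Step 3: Averaging along rays.** Let a bar denote conditional expectation given $(u,w)$. Note that $t$ is independent of $(u,w)$. The vector $\overline{\omega g}$ is a weighted average of vectors satisfying the last condition in (14), so it satisfies that condition too. Hence

$$\mathbb E\langle\overline{\omega g},p\rangle\le\mathbb EN(p)=\mathbb E\langle g,p\rangle.$$

Subtracting $\mathbb E\langle\bar g,\bar p\rangle$ gives

$$\mathbb E\langle\overline{\omega g}-\bar g,\bar p\rangle\le\mathbb E\langle g-\bar g,p-\bar p\rangle.\tag{16}$$

For the left side, (14) gives

$$\overline{\omega g}-\bar g=\operatorname{Cov}(\omega,t)B^Tu-(B+B^T)\,\overline{(\omega-1)z},\qquad\bar p=\mu u-\bar z.$$

Conditional Cauchy–Schwarz gives $[\overline{(\omega-1)z}]\le\nu\sigma$. The left side of (16) is therefore at least

$$\frac{\operatorname{Cov}(\omega,t)}R\big(\gamma\operatorname{tr}B-\sigma\|B\|_*\big)-2\nu\sigma\|B\|_*.$$

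For the right side, we have

$$g-\bar g=(t-\mu)B^Tu-(B+B^T)(z-\bar z),\qquad p-\bar p=(t-\mu)u-(z-\bar z).$$

It is therefore at most $(\beta+2\sigma)(\beta+\sigma)\|B\|_*$. Substituting (15) and dividing by $\|B\|_*$ proves (10). ∎
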